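# A Short Proof of the Global Convergence of a Modified LS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Du proved that their modified Liu–Storey (MLS) conjugate gradient method satisfies $\liminf_k\|g_k\|=0$ under the strong Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof in which one scalar recursion replaces the Gilbert–Nocedal theory. The proof covers all parameters of the method and needs weaker hypotheses: the standard Wolfe line search, and a continuously differentiable objective that is bounded below and has a Lipschitz gradient on the initial level set.

## 1. Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ continuously differentiable, take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

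Here $g=\nabla f$, $g_k=g(x_k)$, and a line search supplies $\alpha_k>0$. Liu and Storey [1] chose

$$\beta_{k+1}^{\rm LS}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{-g_k^Td_k}. \tag{1.3}$$

Yu, Zhao and Wei [2] modified (1.3) and obtained global convergence under the Wolfe line search. Liu and Du [3] added to that modification a term of Dai–Liao type [4], with a weight $\nu\ge0$. The result is the MLS method, recalled in Section 2. Their main theorem [3, Theorem 3.8] states that $\liminf_k\|g_k\|=0$ for general functions, assuming the strong Wolfe line search, a bounded level set, and a Lipschitz gradient near that set. Their proof verifies the property $(*)$ of Gilbert and Nocedal [5] and then quotes the convergence theory of methods with this property.

A more elementary analysis is known for the parameter of Dai and Yuan [6],

$$\beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}. \tag{1.4}$$

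It rests on a recursion for $\|d_k\|^2/(g_k^Td_k)^2$ and extends to $0\le\beta_k\le\beta_k^{\rm DY}$ [7]. This covers the MLS method for $\nu=0$, but for $\nu>0$ the added term can be positive and spoils the comparison. Hu and Storey [8] allowed a parameter to exceed that of Fletcher and Reeves, subject to a condition on products of the ratios. Recently, in vector optimization, Lucambio Pérez and Prudente [9, Theorem 4.3] controlled such a recursion with factors $1+\xi_k$, where $\sum\xi_k<\infty$ because the total decrease of the objective is finite.

In this paper we prove the theorem of Liu and Du directly. The recursion comes from [6], and the finite total decrease plays the same role as in [9]. We add two observations. First, the effect of the Dai–Liao term is bounded in terms of the decrease of $f$ in the current step. Second, the curvature condition turns the additive term of the recursion into a factor of the same kind. The resulting proof needs only the standard Wolfe line search, a lower bound for $f$, and a Lipschitz gradient on the level set.

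## 2. The Descent Property of the MLS Method

**MLS Method** (see [3]).

*Step 1.* Choose $x_1\in\mathbb R^n$, $\varepsilon\ge0$, $0<\delta<\sigma<1$, $u\ge1$ and $\nu\ge0$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $\|g_k\|\le\varepsilon$. Otherwise find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.1}$$

*Step 3.* With $s_{k+1}=\alpha_kd_k$, obtain $d_{k+1}$ from (1.2) and

$$\beta_{k+1}=\max\left\{0,\ \frac{\|g_{k+1}\|^2-|g_{k+1}^Tg_k|-\nu g_{k+1}^Ts_{k+1}}{u|g_{k+1}^Td_k|-g_k^Td_k}\right\}. \tag{2.2}$$

*Step 4.* Increase $k$ by one and return to Step 2.

Liu and Du also require $\delta<1/2$ and the strong Wolfe condition

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.3}$$

Every run of their algorithm is therefore a run of the one above. Since the method stops at a zero gradient, we consider only indices at which the gradient is nonzero. Write

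$$p_k=-g_k^Td_k,\qquad a_k=\alpha_kp_k .$$

**Theorem 2.1.** *The MLS method satisfies $p_k>0$ and*

$$0\le\frac{\beta_{k+1}p_k}{p_{k+1}}\le1+\frac{\nu a_k}{\|g_{k+1}\|^2}. \tag{2.4}$$

*Proof.* We have $p_1=\|g_1\|^2>0$. Suppose that $p_k>0$, and put $\beta=\beta_{k+1}\ge0$ and $q=g_{k+1}^Td_k$. By (1.2),

$$p_{k+1}=\|g_{k+1}\|^2-\beta q. \tag{2.5}$$

The fraction in (2.2) has numerator at most $\|g_{k+1}\|^2-\nu\alpha_kq$ and denominator at least $p_k+|q|>0$.

(i) If $\beta q\le0$, then $p_{k+1}\ge\|g_{k+1}\|^2>0$. Also $-q\le p_k$ by (2.1), so $\beta p_k\le\|g_{k+1}\|^2+\nu a_k$. Dividing gives (2.4).

(ii) If $\beta q>0$, then $\beta$ and $q$ are positive, so $\beta(p_k+q)\le\|g_{k+1}\|^2$. By (2.5), $p_{k+1}\ge\beta p_k>0$, which again gives (2.4). □

**Remark 2.2.** Sufficient descent is not used below, but it follows at once when (2.3) holds. In case (ii),

$$\|g_{k+1}\|^2=p_{k+1}+\beta q\le p_{k+1}+\sigma\beta p_k\le(1+\sigma)p_{k+1}.$$

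Together with case (i), this gives $p_k\ge\|g_k\|^2/(1+\sigma)>(1-\sigma)\|g_k\|^2$, which contains [3, Theorem 2.1].

## 3. The Global Convergence Properties

Let $L=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$.

**Assumption A.** (i) The function $f$ is bounded below.

(ii) For some $M>0$, we have $\|g(x)-g(y)\|\le M\|x-y\|$ for all $x,y\in L$.

Assumption H of [3] asks that $L$ be bounded and that $g$ be Lipschitz continuous on a neighborhood of $L$. It implies Assumption A, because $L$ is then compact.

A continuously differentiable function that is bounded below admits a step satisfying (2.1) and (2.3) along every descent direction [10, Lemma 3.1]. So the method is well defined, by Theorem 2.1. We take $\varepsilon=0$ and consider an infinite run, since a finite run ends at a stationary point. Put

$$t_k=\frac{\|d_k\|^2}{p_k^2},\qquad c=\frac{M}{1-\sigma}.$$

The following lemma records the usual consequence of each of the two Wolfe conditions.

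**Lemma 3.1.** *Under Assumption A, the MLS method satisfies*

$$\sum_{k\ge1}a_k<\infty\qquad\text{and}\qquad 1\le c\,a_kt_k\quad\text{for all }k. \tag{3.1}$$

*Proof.* The first condition in (2.1) gives $0<\delta a_k\le f(x_k)-f(x_{k+1})$. Hence the series converges and all iterates lie in $L$. The second condition gives

$$(1-\sigma)p_k\le(g_{k+1}-g_k)^Td_k\le M\alpha_k\|d_k\|^2=Ma_kt_kp_k.$$

Divide by $(1-\sigma)p_k$. □

We now prove the main theorem.

**Theorem 3.2.** *Under Assumption A, every infinite run of the MLS method with the Wolfe line search (2.1) satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* Otherwise, since no $g_k$ vanishes, there is $\gamma>0$ with $\|g_k\|^2\ge\gamma$ for all $k$. Take squared norms in $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ and divide by $p_{k+1}^2$ to get

$$t_{k+1}=\left(\frac{\beta_{k+1}p_k}{p_{k+1}}\right)^2t_k+\frac{2p_{k+1}-\|g_{k+1}\|^2}{p_{k+1}^2}. \tag{3.3}$$

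The last term is at most $1/\|g_{k+1}\|^2$, because $(p_{k+1}-\|g_{k+1}\|^2)^2\ge0$. By (3.1), it is therefore at most $c\,a_kt_k/\gamma$. Using (2.4), and then $(1+y)^2+z\le e^{2y+z}$ for $y,z\ge0$, we obtain

$$t_{k+1}\le\left[\left(1+\frac{\nu a_k}{\gamma}\right)^2+\frac{c\,a_k}{\gamma}\right]t_k\le e^{(2\nu+c)a_k/\gamma}\,t_k. \tag{3.4}$$

Since $\sum a_k<\infty$, the sequence $t_k$ is bounded and $a_k\to0$. This contradicts $1\le c\,a_kt_k$. □

Theorem 3.2 contains [3, Theorem 3.8]. The result for uniformly convex functions, [3, Theorem 3.2], now needs no separate estimate of the directions.

**Corollary 3.3.** *In addition to the hypotheses of Theorem 3.2, let $L$ be bounded, and suppose that for some $\mu>0$*

$$(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in L. \tag{3.5}$$

*Then $x_k$ converges to the unique minimizer of $f$, and $\|g_k\|\to0$.*

*Proof.* As $L$ is compact, $f$ has a global minimizer $x^*\in L$, and $g(x^*)=0$. By (3.5), $\mu\|x-x^*\|\le\|g(x)\|$ on $L$. Thus the minimizer is unique, and by Theorem 3.2 a subsequence of $x_k$ tends to it. Since $f(x_k)$ decreases, $f(x_k)\to f(x^*)$. Every cluster point of the bounded sequence $x_k$ is therefore a minimizer. Hence $x_k\to x^*$ and $g_k\to0$. □

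## 4. Comparison with Earlier Proofs

The parameter (2.2) is unchanged, so we refer to [3] for numerical results and compare only the arguments.

The proof in [3] is the only earlier proof of the MLS theorem for $\nu>0$ that we know. It establishes sufficient descent and property $(*)$, and then relies on four quoted results:

1. the Zoutendijk condition [3, Lemma 3.3];
2. square summability of the changes in $d_k/\|d_k\|$ [3, Lemma 3.4];
3. the existence of blocks of iterations in which most steps are long [3, Lemma 3.6];
4. the theorem that combines these facts with the boundedness of $L$ [3, Lemma 3.7].

For a different parameter, Hager and Zhang [11] replaced the counting of long steps by a product estimate. Their argument still needs the changes of direction, the blocks, and a bounded level set.

The present proof consists of Theorem 2.1, Lemma 3.1 and Theorem 3.2, and it quotes no convergence result. From the list above it retains only the two inequalities (3.1) that underlie the Zoutendijk condition. It requires no sufficient descent and no upper bound on $\|x_k\|$ or $\|g_k\|$.

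The arguments closest to ours are those of [6] and [9, Theorem 4.3]. Both show that a normalized $\|d_k\|^2$ grows at most linearly, and then compare the Zoutendijk series with the harmonic series. The hypotheses of the latter theorem also imply sufficient descent. In (3.4) the additive term has been absorbed into the factor. The recursion is then homogeneous, and both the linear growth estimate and the comparison of series drop out.
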